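# A Bisection Proof of the Duality between Spectral Risk Measures and Stochastic Dominance Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** A concave functional is maximized over a convex set of integrable random variables, subject to a dominance constraint on Lorenz curves over a compact interval of positive probability levels. Dentcheva and Ruszczyński proved that, under a Slater-type condition, every solution also solves a mean-risk model with a spectral risk measure. We prove their theorem by repeatedly halving the interval of levels. The argument needs only a lemma on two convex functions, proved by comparing two ratios, and the bounded convergence theorem. It uses neither the Hahn–Banach theorem, nor the Riesz representation theorem, nor compactness of a set of measures.

**Key words:** *stochastic dominance, spectral risk measures, Lorenz curve, Lagrange multipliers, bisection*

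**Mathematics Subject Classification:** *90C15, 90C34, 90C46; 60E15*

## 1 Introduction

Aversion to risk can enter an optimization model through its objective or through its constraints. In the first case, the outcome is penalized by a measure of risk, typically a coherent one [2] such as a spectral measure [1]. In the second case, the outcome must stochastically dominate a benchmark. The latter model is due to Dentcheva and Ruszczyński [3]. They identified its multipliers with utility functions and, when the constraint is written for Lorenz curves, with rank dependent utility functions [4]. For recent developments, see [6].

The two approaches were connected in [5]. The main result of that paper, Theorem 5.2, concerns a concave maximization problem with a Lorenz constraint on an interval $[\alpha,\beta]\subset(0,1)$. Under a Slater-type condition, it replaces the constraint by a multiple of a spectral risk measure in the objective. The proof quotes the optimality conditions of [4], which rest on duality for cone constraints in a space of continuous functions. It then converts the resulting rank dependent utility function into a risk measure.

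The detour through utility functions can be avoided. The shortest route known to us separates two convex sets in $\mathbb R\times\mathcal C([\alpha,\beta])$, as in [13, §8.3], and represents the separating functional by a measure. One may also start from the supremum theorem of König [11], or from the multiplier rule of Montiel López and Ruiz Galán [14, Theorem 4.2]. Each of these routes needs a form of the Hahn–Banach theorem followed by the Riesz representation theorem. Discretizing the interval leads instead to finite-dimensional duality followed by the extraction of a convergent subsequence of measures.

Our goal is a proof that needs none of these tools. We first attach one scalar multiplier to the largest violation of the constraint. The largest violation on an interval is the maximum of the largest violations on its two halves, so a lemma on two convex functions divides the multiplier between the halves. We repeat this division. Mass given to an interval never leaves it, and so the weights themselves define the spectral measure.

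The ingredients have known sources. The lemma is the two-function case of the theorem of Fan, Glicksberg and Hoffman [8]; see also Páles [16]. Reducing a minimax statement to the case of two functions is an idea of Kneser [10]. The scalar multiplier for the supremum of the constraints appears in Goberna and Volle [9, Proposition 3.2]. For finitely many constraints, they distribute it by a minimax theorem [9, Remark 3.1]. Defining a measure by repeated subdivision of mass is standard [7, Chapter 1]. Our contribution is to apply the two-function lemma along such a subdivision, so that it constructs the multiplier measure. We know of no earlier proof of this form.

Sections 2–4 set up the problem, and Section 5 proves the theorem. Section 6, which the main proof does not use, treats the converse result of [5] under an explicit continuity assumption.

Throughout, $\mathcal L_1=\mathcal L_1(\Omega,\mathcal F,P)$ for an arbitrary probability space, $\mathcal P(I)$ is the set of Borel probability measures on $I$, and $x_+=\max\{x,0\}$.

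## 2 Measures of Risk

For $X\in\mathcal L_1$, let $F_{(-1)}(X;t)=\inf\{\eta:P\{X\le\eta\}\ge t\}$, $0<t<1$, be its quantile function. The *absolute Lorenz function* and the *Average Value at Risk* are

$$
F_{(-2)}(X;p)=\int_0^pF_{(-1)}(X;t)\,dt,\qquad \mathrm{AVaR}_p(X)=-\frac1pF_{(-2)}(X;p),
$$

the first for $p\in[0,1]$ and the second for $p\in(0,1]$. The *spectral risk measures* are the mixtures

$$
\rho_\mu(X)=\int\mathrm{AVaR}_p(X)\,\mu(dp),\qquad \mu\in\mathcal P((0,1]).
$$

We need two well-known properties of AVaR (see [15, 17]), and include their proof for completeness.

**Lemma 2.1.** *The quantity $\mathrm{AVaR}_p(X)$ is finite, continuous in $p\in(0,1]$, and convex in $X\in\mathcal L_1$.*

*Proof.* Under Lebesgue measure on $(0,1)$, the function $F_{(-1)}(X;\cdot)$ has the distribution of $X$. It is therefore integrable, which gives finiteness and continuity, and $\mathrm{AVaR}_1(X)=-\mathbb E[X]$ is linear. For $p<1$ and $\eta\in\mathbb R$,

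$$
\mathbb E(\eta-X)_+=\int_0^1\big(\eta-F_{(-1)}(X;t)\big)_+\,dt\ \ge\ p\eta-F_{(-2)}(X;p),
$$

with equality at $\eta=F_{(-1)}(X;p)$. Thus $\mathrm{AVaR}_p(X)=\min_\eta\{p^{-1}\mathbb E(\eta-X)_+-\eta\}$. The expression in braces is jointly convex in $(X,\eta)$, so its minimum over $\eta$ is convex in $X$. □

## 3 Stochastic Dominance

An outcome $X$ dominates a benchmark $Y\in\mathcal L_1$ in the second order exactly when $F_{(-2)}(X;\cdot)\ge F_{(-2)}(Y;\cdot)$ on $[0,1]$; see [15]. We work only with this Lorenz form of the relation.

Fix $Y$. For a nonempty compact interval $J\subset(0,1]$, define the largest violation of dominance on $J$ by

$$
R_J(X)=\max_{p\in J}\big\{\mathrm{AVaR}_p(X)-\mathrm{AVaR}_p(Y)\big\}.
$$

By Lemma 2.1, $R_J$ is finite and convex. If $J'$ and $J''$ are the closed left and right halves of $J$, then

$$
R_J=\max\{R_{J'},R_{J''}\}. \tag{3.1}
$$

## 4 Dominance Constrained Optimization

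Let $C\subset\mathcal L_1$ be convex and let $f:C\to\mathbb R$ be concave. The problem is

$$
\max\ f(X) \tag{4.1}
$$

$$
\text{subject to }\ F_{(-2)}(X;p)\ge F_{(-2)}(Y;p)\quad\text{for all }p\in I, \tag{4.2}
$$

$$
X\in C. \tag{4.3}
$$

Unless stated otherwise, $I=[\alpha,\beta]$ with $0<\alpha\le\beta\le1$. In [5] it is also assumed that $C$ is closed, $f$ is continuous, and $\beta<1$. We do not use these assumptions. The constraint qualification is the one of [4, 5].

**Definition 4.1.** The *uniform inverse dominance condition* holds if some $\tilde X\in C$ satisfies

$$
\inf_{p\in I}\big\{F_{(-2)}(\tilde X;p)-F_{(-2)}(Y;p)\big\}>0.
$$

In the notation of Section 3, constraint (4.2) reads $R_I(X)\le0$, and the condition gives $R_I(\tilde X)<0$.

## 5 The Implied Measure of Risk

We begin with the lemma on two functions.

**Lemma 5.1.** *If $a,b:C\to\mathbb R$ are convex and $\max\{a,b\}\ge0$ on $C$, then there is $\theta\in[0,1]$ such that $(1-\theta)a+\theta b\ge0$ on $C$.*

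*Proof.* Put $d=b-a$, and $r=-a/d$ wherever $d\ne0$. We need $a+\theta d\ge0$. Points where both $a$ and $b$ are nonnegative impose no condition on $\theta\in[0,1]$. The other points are of two kinds:

- If $a(X)<0\le b(X)$, then $d(X)>0$ and $r(X)\in(0,1]$, and the condition is $\theta\ge r(X)$.
- If $b(Z)<0\le a(Z)$, then $d(Z)<0$ and $r(Z)\in[0,1)$, and the condition is $\theta\le r(Z)$.

For such $X$ and $Z$, choose $t\in(0,1)$ with $t\,d(X)+(1-t)\,d(Z)=0$. By convexity, both $a$ and $b$ are at most $t\,a(X)+(1-t)\,a(Z)$ at the point $tX+(1-t)Z$. Hence

$$
0\le t\,a(X)+(1-t)\,a(Z)=t\,d(X)\,\big(r(Z)-r(X)\big),
$$

so $r(X)\le r(Z)$. Take $\theta=\sup\{r(X):a(X)<0\}$, or $\theta=0$ if this set is empty. □

We can now prove the main theorem, which is [5, Theorem 5.2].

**Theorem 5.2.** *Let $\hat X$ solve (4.1)–(4.3), and let the uniform inverse dominance condition hold. Then there are $\kappa\ge0$ and a spectral risk measure $\hat\rho=\rho_{\hat\mu}$, with $\hat\mu\in\mathcal P(I)$, such that $\hat X$ solves*

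$$
\max_{X\in C}\big\{f(X)-\kappa\hat\rho(X)\big\}, \tag{5.1}
$$

*and*

$$
\kappa\hat\rho(\hat X)=\kappa\hat\rho(Y). \tag{5.2}
$$

*Proof.* Let $v$ be the optimal value.

*Step 1: the constant.* Every $X\in C$ with $R_I(X)<0$ is feasible, so $\max\{v-f,R_I\}\ge0$ on $C$. Lemma 5.1 gives $(1-\theta)(v-f)+\theta R_I\ge0$ on $C$, and $\theta\ne1$ because $R_I(\tilde X)<0$. With $\kappa=\theta/(1-\theta)$ we obtain $v-f+\kappa R_I\ge0$ on $C$.

*Step 2: bisection.* Consider finite lists of pairs $(J_i,m_i)$, where the $J_i\subset I$ are closed intervals and the weights $m_i\ge0$ sum to one. Call a list *admissible* if

$$
v-f+\kappa\sum_i m_iR_{J_i}\ge0\quad\text{on }C. \tag{5.3}
$$

By Step 1, the list with the single entry $(I,1)$ is admissible.

Let $(J,m)$ be an entry of an admissible list, and write the left side of (5.3) as $g+\kappa mR_J$, where $g$ is convex. By (3.1), this is the maximum of the convex functions $g+\kappa mR_{J'}$ and $g+\kappa mR_{J''}$. Lemma 5.1 therefore gives $\theta\in[0,1]$ such that the list stays admissible when $(J,m)$ is replaced by the two consecutive entries

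$$
\big(J',(1-\theta)m\big),\qquad\big(J'',\theta m\big).
$$

Start from $(I,1)$, and in each round split all current entries, one after another. After $n$ rounds we have an admissible list of $2^n$ intervals, each of length $2^{-n}(\beta-\alpha)$.

*Step 3: the measure.* Cut $[0,1)$ into consecutive half-open pieces whose lengths are the weights of the $n$th list. Let $J^n(u)$ be the interval of that list whose piece contains $u$. Each round cuts every piece in two, so $J^0(u)\supset J^1(u)\supset\cdots$, and these intervals shrink to a point $\pi(u)\in I$. The function $\pi$ is Borel, as the limit of the step functions $\min J^n(u)$. Let $\hat\mu$ be its distribution under Lebesgue measure, and put $\hat\rho=\rho_{\hat\mu}$.

Fix $X\in C$. For the $n$th list, the sum in (5.3) equals $\int_0^1R_{J^n(u)}(X)\,du$. Since AVaR is continuous in the level, the bounded convergence theorem gives

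$$
\int_0^1R_{J^n(u)}(X)\,du\ \longrightarrow\ \int_0^1\big[\mathrm{AVaR}_{\pi(u)}(X)-\mathrm{AVaR}_{\pi(u)}(Y)\big]\,du=\hat\rho(X)-\hat\rho(Y).
$$

Thus (5.3) becomes, in the limit,

$$
f(X)-\kappa\hat\rho(X)\le v-\kappa\hat\rho(Y)\quad\text{for all }X\in C. \tag{5.4}
$$

At $X=\hat X$ this reads $\kappa\hat\rho(\hat X)\ge\kappa\hat\rho(Y)$, and the feasibility of $\hat X$ gives the opposite inequality. This proves (5.2). The right side of (5.4) is then $f(\hat X)-\kappa\hat\rho(\hat X)$, so $\hat X$ solves (5.1). □

The existence of $\hat X$ was used only in the last paragraph. The same proof therefore gives the duality relation.

**Corollary 5.3.** *If the uniform inverse dominance condition holds and the supremum $v$ in (4.1)–(4.3) is finite, then*

$$
v=\min_{\kappa\ge0,\ \mu\in\mathcal P(I)}\ \sup_{X\in C}\big\{f(X)-\kappa\rho_\mu(X)+\kappa\rho_\mu(Y)\big\}.
$$

*Proof.* Feasible points satisfy $\rho_\mu(X)\le\rho_\mu(Y)$, so each supremum is at least $v$. By (5.4), one of them is at most $v$. □

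If $f(X)=\mathbb E[X]=-\mathrm{AVaR}_1(X)$ in Theorem 5.2, the objective in (5.1) is $-(1+\kappa)\rho_{\bar\mu}(X)$, where $\bar\mu=(\delta_1+\kappa\hat\mu)/(1+\kappa)$. Hence $\hat X$ minimizes a single spectral risk measure over $C$, as in [5, Corollary 5.3].

Conditions (5.1)–(5.2) are also sufficient; compare [5, Theorem 5.4]. Here no constraint qualification is needed, and $\alpha=0$ is allowed.

**Theorem 5.4.** *Let $I=[\alpha,\beta]\subset[0,1]$, $\kappa\ge0$, and $\hat\rho=\rho_{\hat\mu}$ with $\hat\mu\in\mathcal P(I\cap(0,1])$ and $\hat\rho(Y)<\infty$. If $\hat X$ solves (5.1) and satisfies (4.2) and (5.2), then $\hat X$ solves (4.1)–(4.3).*

*Proof.* A feasible $X$ satisfies $-\mathbb E[X]\le\hat\rho(X)\le\hat\rho(Y)<\infty$. Therefore

$$
f(X)\le f(X)-\kappa\hat\rho(X)+\kappa\hat\rho(Y)\le f(\hat X)-\kappa\hat\rho(\hat X)+\kappa\hat\rho(Y)=f(\hat X).\qquad\square
$$

## 6 The Implied Dominance Constraint

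Bisection also leads from a mean-risk model back to a dominance constraint, without the minimax theorem used in [5, Theorem 6.1]. Let $\mathcal M\subset\mathcal P((0,1])$ be nonempty, convex, and weak\* compact as a set of measures on $[0,1]$. For $\kappa>0$ and the Kusuoka measure [12] $\rho=\sup_{\mu\in\mathcal M}\rho_\mu$, consider

$$
\max_{X\in C}\big\{f(X)-\kappa\rho(X)\big\}. \tag{6.1}
$$

**Theorem 6.1.** *Suppose that $\mu\mapsto\rho_\mu(X)$ is finite and weak\* continuous on $\mathcal M$ for each $X\in C$, and let $\hat X$ solve (6.1). Then there is $\hat\mu\in\mathcal M$ with $\rho_{\hat\mu}(\hat X)=\rho(\hat X)$ and the following property. The point $\hat X$ solves (4.1)–(4.3) with $I=[0,1]$ for every $Y\in\mathcal L_1$ such that $F_{(-2)}(Y;\cdot)\le F_{(-2)}(\hat X;\cdot)$ on $[0,1]$, with equality on $\operatorname{supp}\hat\mu$.*

*Proof.* Let $v$ be the value of (6.1). For nonempty compact convex $N\subset\mathcal M$, put $G_N=v-f+\kappa\max_{\mu\in N}\rho_\mu$. This function is convex on $C$, and $G_{\mathcal M}\ge0$.

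Suppose $G_N\ge0$ and fix $k\ge1$. The moment $\int t^k\,\mu(dt)$ ranges over a compact interval as $\mu$ runs through $N$. Let $N'$ and $N''$ be the preimages in $N$ of its two closed halves. Since $G_N=\max\{G_{N'},G_{N''}\}$, Lemma 5.1 gives $\theta$ with

$$
0\le(1-\theta)G_{N'}+\theta G_{N''}=G_{N^*},\qquad N^*=(1-\theta)N'+\theta N''\subset N.
$$

The set $N^*$ is compact and convex, and the range of the $k$th moment on it is half as long as on $N$.

Repeat this step, using every $k$ infinitely often. We obtain nested compact sets $N_n$ whose intersection is a single measure $\hat\mu$, because moments determine a measure on $[0,1]$. For each $X\in C$, the compact sets $\{\mu\in N_n:f(X)-\kappa\rho_\mu(X)\le v\}$ are nonempty and nested, so they all contain $\hat\mu$. Thus $f-\kappa\rho_{\hat\mu}\le v$ on $C$.

At $\hat X$ this forces $\rho_{\hat\mu}(\hat X)=\rho(\hat X)$, so $\hat X$ solves (5.1) with $\hat\rho=\rho_{\hat\mu}$. The conditions on $Y$ give (4.2) and (5.2), and Theorem 5.4 applies. □

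The continuity assumption is not stated in [5, Theorem 6.1], but the proof there uses it. It holds, for example, when each $X\in C$ is essentially bounded below, since $p\mapsto\mathrm{AVaR}_p(X)$ then extends continuously to $[0,1]$.

The assumption cannot simply be dropped. Let $C=\{\hat X\}$, where $\hat X$ has mean zero and is essentially unbounded below. For $n\ge1$, choose $t_n$ with $A_n=\mathrm{AVaR}_{t_n}(\hat X)\ge n$, and put

$$
c_n=\frac{1-1/n}{A_n},\qquad \mu_n=(1-c_n)\delta_1+c_n\delta_{t_n}.
$$

Since $\mu_n\to\mu_1=\delta_1$ in total variation, the countable mixtures of the $\mu_n$ form a compact convex set $\mathcal M$. We have $\rho_{\mu_n}(\hat X)=1-1/n$, so no measure in $\mathcal M$ attains $\rho(\hat X)=1$.
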